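# Softmax Self-Attention Beyond Its Population Loss: Sharp Polynomial Capacity via Null Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a softmax self-attention head whose keys are its $n$ Gaussian training covariates in $\mathbb R^d$. The population loss of this model is that of a linear predictor. We ask which nonlinear targets the head itself can fit, and give sharp answers for polynomials. For every $n\ge 3d$, the head almost surely approximates, to arbitrary accuracy, every polynomial of degree at most $2d-2$ in one linear feature, and no polynomial of higher degree. For $k\ge3$ and large $n$ and $d$, it approximates all degree-$k$ polynomials in $r$ features up to the threshold $\binom{r+k}{k}\sim(r+1)d$. For quadratics the threshold is $r\sim d/2$. Preconditioned gradient descent learns these multi-index targets at a geometric rate, with statistical error $O(1/n)$. Ordinary gradient descent on the value vector stalls at the global minimum of the population loss for order $n$ iterations, and then descends strictly below it.

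## 1. Introduction

Softmax attention over infinitely many centered Gaussian keys is linear in the query (Castin et al., 2025). Several recent analyses of training rest on this fact. Anonymous (2026) considers a head that attends to its own training covariates, identifies its population loss with a matrix factorization loss, and proves a geometric optimization rate and a nearly $1/n$ statistical rate for linear targets. Goel et al. (2026) treat multilayer networks. For in-context learning, Boursier and Boyer (2026) show that training on long prompts does asymptotically at least as well as training the infinite-prompt model. Gabet et al. (2026) recover nonlinear behavior in the limit by replacing the Gaussian with a mixture.

These results suggest that a head with many Gaussian keys can learn only linear functions. However, the limit is taken at fixed parameters, whereas training chooses the parameters after seeing the keys. This distinction matters in the model of Anonymous (2026), because the same keys are used at test time. Their sampling fluctuations are a permanent part of the predictor, and training can amplify them. We therefore ask: *which regression functions can this head fit with arbitrarily small excess risk?*

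The closest expressivity results we know use other resources. Fu et al. (2023) obtain random features from many random heads, and Petrov et al. (2024) obtain universal approximation from a designed prefix. Here there is one head, the keys are given, and the values are a linear function of the keys.

### 1.1. Main Contributions

In Section 3 we reduce approximation to a system of polynomial equations in the parameters, whose solutions we call null frames. We also describe every way in which a sequence of heads can converge to a polynomial, with no bound on the parameters.

In Section 4 we determine the exact maximal degree and the sharp threshold on the number of features. We then prove two optimization results. The first extends the scaling law of Anonymous (2026), for scalar responses, to nonlinear targets and to the risk of the actual $n$-key predictor. The second shows that the population loss can describe a plateau of training rather than its end.

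We borrow several ideas. Extracting polynomials with small inner weights and large outer weights is classical (Pinkus, 1999). We use the Borsuk–Ulam theorem of Fadell and Husseini (1988). Our second moment argument is in the spirit of Subag (2023), who treats independent equations on one sphere. Our equations are coupled and their unknown is a frame, as in the study of lines on random hypersurfaces by Basu et al. (2016). Our last theorem is a random-features argument in the sense of Rahimi and Recht (2007).

## 2. Model

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$ with $x_i\sim\mathcal N(0,I_d)$ and $y_i=f^\star(x_i)+z_i$, where $z_i\sim\mathcal N(0,\sigma^2)$ is independent noise. Any nonsingular covariance reduces to this case by a change of variables. Norms of functions are taken in $L^2$ of the standard Gaussian measure, and $|\cdot|$ is the Euclidean norm.

For $\theta=(a,B)\in\mathbb R^d\times\mathbb R^{d\times d}$, the predictor, training loss and excess risk are

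$$
f_\theta(x)=\frac{\sum_{j}e^{x^\top Bx_j}\,a^\top x_j}{\sum_{j}e^{x^\top Bx_j}},\qquad
\hat L(\theta)=\frac1{2n}\sum_i(f_\theta(x_i)-y_i)^2,\qquad
\mathcal E(\theta)=\frac12\|f_\theta-f^\star\|^2 .
$$

The population loss replaces the sums over $j$ by expectations, which turns $f_\theta(x)$ into $a^\top B^\top x$. Its minimum exceeds the noise level by

$$
\mathcal E_{\rm lin}=\min_v\tfrac12\|v^\top x-f^\star\|^2 .
$$

Let $\mathcal F_n$ be the $L^2$ closure of $\{f_\theta\}$. Then $\inf_\theta\mathcal E(\theta)=0$ exactly when $f^\star\in\mathcal F_n$.

For $U\in\mathbb R^{d\times r}$ with orthonormal columns, let $\mathcal P_k(U)$ be the space of polynomials of degree at most $k$ in $U^\top x$. Its dimension is

$$
N=N_{r,k}=\binom{r+k}{k}.
$$

We call the keys *$(r,k)$-complete* if $\mathcal P_k(U)\subseteq\mathcal F_n$. This does not depend on $U$, since a rotation of the query can be absorbed into $B$. Throughout, $r,k\ge1$.

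## 3. Structure of the finite-sample model

For $W\in\mathbb R^{d\times r}$ and $\alpha\in\mathbb N^r$, define

$$
\Phi_\alpha(a,W)=\frac1{n\,\alpha!}\sum_{j=1}^n(a^\top x_j)(W^\top x_j)^\alpha,\qquad \Phi=(\Phi_\alpha)_{|\alpha|\le k}\in\mathbb R^N,
$$

where $|\alpha|=\sum_i\alpha_i$. A *null frame of type $(r,k)$* is a zero $(a,W)$ of $\Phi$ whose $r+1$ columns are linearly independent. It is *regular* if the derivative of $\Phi$ there is onto.

If the keys span $\mathbb R^d$, a zero of $\Phi$ is a null frame as soon as $a\neq0$ and $W$ has rank $r$. Indeed, the equations with $|\alpha|=1$ say that $a^\top(\sum_jx_jx_j^\top)W=0$.

At a regular null frame, $\Phi$ has a smooth right inverse $\Psi$ defined near $0$. For $c\in\mathbb R^N$ and small $\gamma>0$, set $q_c(u)=\sum_\alpha c_\alpha u^\alpha$ and

$$
(a,W)=\Psi\big((\gamma^{k+1/2-|\alpha|}c_\alpha)_\alpha\big),\qquad
\theta_\gamma(c,U)=\big(\gamma^{-k-1/2}a,\ \gamma UW^\top\big). \tag{1}
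$$

**Lemma 1** *As $\gamma\to0$, the function $f_{\theta_\gamma(c,U)}(x)$ and its gradient in $c$ converge to $q_c(U^\top x)$ and its gradient in $c$. The convergence holds pointwise in $x$ and in $L^2$, uniformly over bounded sets of $c$. In particular, keys with a regular null frame of type $(r,k)$ are $(r,k)$-complete.*

**Lemma 2** *If $n\ge N+rd$, then almost surely every null frame of type $(r,k)$ is regular.*

For the converse statements, suppose that $f_{\theta_\ell}\to q$ in $L^2$. For a nonempty $J\subseteq[n]$ with a chosen element $j_0$, put

$$
S_{J,\ell}(x)=\sum_{j\in J}(a_\ell^\top x_j)\,e^{x^\top B_\ell(x_j-x_{j_0})},\qquad
D_{J,\ell}(x)=\sum_{j\in J}e^{x^\top B_\ell(x_j-x_{j_0})}.
$$

Their ratio $f^J_{\theta_\ell}$ is the head restricted to the keys in $J$. We call $J$ *dominant* if two conditions hold:

- The vectors $B_\ell(x_j-x_{j_0})$, $j\in J$, converge, so that $D_{J,\ell}$ has a limit $D_J$.
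- $S_{J,\ell}\to qD_J$ locally uniformly on $\mathbb C^d$.

In this case every derivative of $f^J_{\theta_\ell}$ at the origin converges to that of $q$.

**Lemma 3** *Fix any keys, and suppose that $f_{\theta_\ell}$ converges in $L^2$ to a nonzero polynomial $q$. Along a subsequence, one of the following holds.*

1. *The set $[n]$ is dominant.*
2. *There are two disjoint dominant sets, and a single nonzero vector that is orthogonal to $x_i-x_j$ whenever $i,j$ belong to the same one.*

## 4. Main Results

**Theorem 4 (Maximal degree)** *Let $d\ge2$ and $n\ge3d$. Almost surely the keys are $(1,2d-2)$-complete, and $\mathcal F_n$ contains no polynomial on $\mathbb R^d$ of degree greater than $2d-2$.*

For example, take a Hermite polynomial of degree $2d-2$ in one feature. According to the population loss, no parameters improve on predicting zero. In fact the infimum of the excess risk is zero for every $n\ge3d$.

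**Theorem 5 (Capacity)** *For all $\varepsilon,\delta\in(0,1)$ there is a $d_\star$ such that the following hold.*

1. *If $N>(r+1)d$, then no set of keys, of any size, is $(r,k)$-complete.*
2. *If $d\ge d_\star$, $k\ge3$ and $N\le(1-\varepsilon)(r+1)d$, then for all sufficiently large $n$ the keys have a regular null frame of type $(r,k)$ with probability at least $1-\delta$.*
3. *If $N_{r,k-1}+r\le d$ and $n\ge N+rd$, then they have such a frame almost surely. For $k=2$, the first condition reads $r\le(d-1)/2$.*
4. *If $d\ge d_\star$ and $r\ge(\frac12+\varepsilon)d$, then for all sufficiently large $n$ we have $|U^\top x|^2\notin\mathcal F_n$ with probability at least $1-\delta$.*

By Lemma 1, parts 2 and 3 give completeness. For fixed $k\ge3$, the largest admissible number of features is therefore asymptotic to $(k!\,d)^{1/(k-1)}$, which is $\sqrt{6d}$ for cubics. Part 3 attains the same order with $n=O(rd)$. Theorem 4 and part 3 use only that the keys have a joint density.

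The reparameterization (1) also yields a training procedure.

> **Algorithm 1: Preconditioned Gradient Descent at a Null Frame**
>
> **Input:** data, integers $r,k,m$, scale $\gamma$, and a regular null frame of type $(r,k)$.
>
> 1. Let $\tilde f$ be the least-squares polynomial of degree at most $k$ on $\mathbb R^d$.
> 2. Let $\hat U$ consist of the top $r$ eigenvectors of $\mathbb E_x[\nabla\tilde f\,\nabla\tilde f^\top]$.
> 3. Set $\hat P_{\alpha\beta}=n^{-1}\sum_i(\hat U^\top x_i)^{\alpha+\beta}$ and $c_0=0$.
> 4. For $t=1,\dots,m$, set $c_t=c_{t-1}-\frac12\hat P^{-1}\nabla_c\hat L(\theta_\gamma(c_{t-1},\hat U))$.
>
> **Return** $\theta_m=\theta_\gamma(c_m,\hat U)$.

**Theorem 6 (Scaling law)** *Let $f^\star\in\mathcal P_k(U)$ with $U$ unknown, and let $\delta\in(0,1)$. There is a constant $K$, independent of $m$ and $n$, such that the following holds with probability at least $1-\delta$ for all sufficiently large $n$. Given a regular null frame of type $(r,k)$, if $\gamma$ is sufficiently small, then for every $m$,*

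$$
\mathcal E(\theta_m)\le\frac Kn+K4^{-m}.
$$

*The required size of $\gamma$ depends on the data and the frame, but not on $m$.*

Ordinary gradient descent also finds the nonlinear part of the model. Define independent random functions on $\mathbb R^r$ by

$$
G_i(u)=\sum_{\alpha\in\mathbb N^r}\xi_{i,\alpha}\frac{(u/4)^\alpha}{\sqrt{\alpha!}},\qquad \xi_{i,\alpha}\ \text{i.i.d. }\mathcal N(0,1).
$$

**Theorem 7 (The population optimum is a plateau)** *Let $f^\star(x)=g(U^\top x)$ with $g\in L^2$ and $r<d$. Fix $B=\frac14UU^\top$, and run $m=m_n$ steps of gradient descent on $a\mapsto\hat L(a,B)$ from $a=0$, with a fixed step size $\eta\in(0,1]$. Let $n\to\infty$.*

1. *If $m\to\infty$ and $m/n\to0$, then $\mathcal E(\theta_m)\to\mathcal E_{\rm lin}$ in probability.*
2. *If $m/n\to\infty$, then $\mathcal E(\theta_m)$ converges in law to*
$$
\mathcal E_d=\tfrac12\operatorname{dist}^2\big(g,\ \operatorname{span}\{u_1,\dots,u_r,G_1,\dots,G_{d-r}\}\big).
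$$

*Almost surely, $\mathcal E_d<\mathcal E_{\rm lin}$ unless $g$ is linear, and $\mathcal E_d\to0$ as $d\to\infty$ with $g$ fixed.*

These results have limits. The converse statements exclude membership in $\mathcal F_n$, but give no error bound uniform in $n$. Algorithm 1 uses large weights, and although finding its null frame requires no labels, we do not claim that this takes time polynomial in $d$. Theorem 7 takes $U$ as given and does not train $B$.

All proofs are in the appendices.

## Appendix A. Capacity

We use standard facts about semialgebraic sets: polynomial images do not increase dimension, and closure preserves it (Bochnak et al., 1998, Section 2.8). We also use parametric transversality: if zero is a regular value of a smooth map $(X,F)\mapsto Z(X,F)$, then it is a regular value of $Z(X,\cdot)$ for almost every $X$. Our topological input is the following.

**Theorem 8 (Fadell and Husseini, 1988)** *Let $g_1,\dots,g_L$ be continuous real functions on $(S^{d-1})^{r+1}$. Suppose $g_l$ is odd in each argument indexed by $I_l\subseteq\{0,\dots,r\}$ and even in each of the others. If $\prod_l\sum_{i\in I_l}t_i\in\mathbb F_2[t_0,\dots,t_r]$ contains a monomial whose exponents are all at most $d-1$, then the $g_l$ have a common zero.*

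### A.1. Proof of Theorem 4

**Proof** By Lemma 2, almost surely all null frames of types $(1,2d-3)$ and $(1,2d-2)$ are regular. At a null frame $(a,w)$, homogeneity shows that the derivative of $\Phi$ annihilates $(a,0)$ and $(0,w)$. Its rank is therefore at most $2d-2$. Since $N_{1,2d-2}=2d-1$,

$$
\text{there is no null frame of type }(1,2d-2). \tag{2}
$$

*Approximation.* Put $k=2d-2$. The function $\Phi_l(a,w)$ is odd in $a$ and has the parity of $l$ in $w$. The polynomial attached to $\Phi_0,\dots,\Phi_{k-1}$ in Theorem 8 is $t_0^{d-1}(t_0+t_1)^{d-1}$, which contains $t_0^{d-1}t_1^{d-1}$. Hence there is a null frame of type $(1,k-1)$, and it is regular. By (2), the value $\phi$ of $\Phi_k$ there is nonzero.

Let $\Psi$ be the right inverse at this frame, and take

$$
(a,w)=\Psi\big((\gamma^{k-l}c_l)_{l<k}\big),\qquad \theta=(\gamma^{-k}a,\ \gamma Uw^\top).
$$

The expansion (3) below gives $f_\theta\to\sum_{l<k}c_lu^l+\phi u^k$ in $L^2$, where $u=U^\top x$. Scalar multiples of these polynomials are dense in $\mathcal P_k(U)$. Since $\mathcal F_n$ is closed and stable under scalar multiplication, it contains $\mathcal P_k(U)$.

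*Obstruction.* Suppose that $f_{\theta_\ell}\to q$, where $q$ has degree $k\ge2d-1$. Let $J$ be a dominant set supplied by Lemma 3. Choose $e$ so that $q(se)=\sum_lq_ls^l$ has $q_k\ne0$. Put

$$
w_\ell=B_\ell^\top e,\qquad \omega_j=\lim_\ell w_\ell^\top(x_j-x_{j_0})\quad(j\in J).
$$

The function $s\mapsto S_{J,\ell}(se)$ is annihilated by $\prod_{j\in J}\big(\partial_s-w_\ell^\top(x_j-x_{j_0})\big)$. Its limit $q(se)\sum_{j\in J}e^{\omega_js}$ is therefore annihilated by $\prod_{j\in J}(\partial_s-\omega_j)$. This forces the root $\omega_{j_0}=0$ to have multiplicity at least $k+1>d$.

Almost surely, any $d+1$ keys affinely span $\mathbb R^d$. Thus $w_\ell\to0$. For the same reason, the second alternative of Lemma 3 is excluded, so $J=[n]$. It follows that

$$
\frac1n\sum_j(a_\ell^\top x_j)e^{s\,w_\ell^\top x_j}\longrightarrow q(se)
$$

locally uniformly on $\mathbb C$. Writing $\hat a_\ell,\hat w_\ell$ for the normalized vectors, we obtain

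$$
|a_\ell||w_\ell|^l\,\Phi_l(\hat a_\ell,\hat w_\ell)\to q_l .
$$

The case $l=k$ shows that $|a_\ell||w_\ell|^k$ is bounded away from zero. For $l<k$ we then have $|a_\ell||w_\ell|^l\to\infty$, so $\Phi_l(\hat a_\ell,\hat w_\ell)\to0$. Any limit point of $(\hat a_\ell,\hat w_\ell)$ contradicts (2). ■

### A.2. Proof of Theorem 5

**Proof** Part 2 is proved in Appendix B.

*Part 1.* For each $J$, the Taylor coefficients of $u\mapsto f^J_\theta(Uu)$ at the origin, up to order $k$, are polynomial functions of $(a,B^\top U)\in\mathbb R^{(r+1)d}$. The closure of their range is a semialgebraic subset of $\mathbb R^N$ of dimension at most $(r+1)d$. If the keys are complete, Lemma 3 shows that these finitely many sets cover $\mathbb R^N\setminus\{0\}$. Hence $N\le(r+1)d$.

*Part 3.* Apply Theorem 8 to the functions $\Phi_\alpha$ and $w_i^\top w_j$, $i<j$, of the unit vectors $(a,w_1,\dots,w_r)$. The attached polynomial is

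$$
\prod_{|\alpha|\le k}\Big(t_0+\sum_i\alpha_it_i\Big)\prod_{i<j}(t_i+t_j).
$$

In the lexicographic order $t_1>\dots>t_r>t_0$, its leading monomial is the product of the leading variables of the factors.

For $i\ge1$, exactly $N_{r,k-1}$ indices have $\alpha_i\ge1$. The exponent of $t_i$ is therefore at most $N_{r,k-1}+r-1\le d-1$. The exponent of $t_0$ counts the indices with all entries even, so it equals $N_{r,\lfloor k/2\rfloor}\le N_{r,k-1}\le d-1$. Thus a null frame exists, and Lemma 2 makes it regular.

*Part 4.* Suppose that $f_{\theta_\ell}\to|U^\top x|^2$. For any dominant $J$, the Hessian of $f^J_{\theta_\ell}$ at the origin converges to $2UU^\top$. The function $f^J_{\theta_\ell}$ depends on at most $|J|-1$ linear forms, so $|J|-1\ge r$.

In the second alternative of Lemma 3, the two sets thus supply at least $2r>d$ differences $x_j-x_{j_0}$ lying in one hyperplane. These differences have a joint density, so this has probability zero.

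In the first alternative, the Hessian equals $B_\ell\,\hat\kappa[a_\ell]\,B_\ell^\top$. Here $\hat\kappa=n^{-1}\sum_j(x_j-\bar x)^{\otimes3}$, and brackets denote contraction in one slot. Consequently

$$
\max_{|a|=1}\lambda_r(\sqrt n\,\hat\kappa[a])\ge0,
$$

where $\lambda_r$ is the $r$th largest eigenvalue. This is a closed condition on the tensor.

For fixed $d$, the tensor $\hat\kappa$ differs by $O_P(1/n)$ from the sample mean of the third Hermite tensor. Hence $\sqrt n\,\hat\kappa$ converges in law to $\mathcal T=\sqrt6\operatorname{Sym}(\Xi)$, where $\Xi\in(\mathbb R^d)^{\otimes3}$ is standard Gaussian. By the portmanteau theorem, it suffices to show that $\mathcal T$ satisfies the condition with probability tending to zero as $d\to\infty$.

Take a $\tau^{-1}$-Lipschitz function with $1_{[0,\infty)}\le\chi\le1_{[-\tau,\infty)}$, and set

$$
\psi(a)=d^{-1}\operatorname{Tr}\chi\big(\mathcal T[a]/\sqrt d\big).
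$$

For unit $a$, the compression of $\mathcal T[a]$ to $a^\perp$ is a GOE matrix. Interlacing and the semicircle law give $\mathbb E\psi(a)\le\frac12+\frac\varepsilon4$ for a small fixed $\tau$ and large $d$.

By the Hoffman–Wielandt inequality, $\psi(a)$ is $\sqrt6/(\tau d)$-Lipschitz in $\Xi$ and $\|\mathcal T\|_F/(\tau d)$-Lipschitz in $a$. Gaussian concentration gives $\Pr(\psi(a)>\frac12+\frac\varepsilon2)\le e^{-cd^2}$ for some $c=c(\varepsilon)>0$. Take a union bound over a $1/d$-net of the sphere of size at most $(3d)^d$, and use $\|\mathcal T\|_F=O_P(d^{3/2})$. With probability tending to one, $\sup_a\psi(a)<\frac12+\varepsilon$. On this event no $\mathcal T[a]$ has $r$ nonnegative eigenvalues. ■

### A.3. Lemmas used in the proofs of Theorems 4 and 5

**Proof of Lemma 1** For $(a,W)$ in a bounded set and small $\gamma$, Taylor's theorem gives

$$
\begin{aligned}
\frac1n\sum_j(a^\top x_j)e^{\gamma u^\top W^\top x_j}&=\sum_{|\alpha|\le k}\gamma^{|\alpha|}\Phi_\alpha(a,W)u^\alpha+\gamma^{k+1}\rho_1,\\
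\frac1n\sum_je^{\gamma u^\top W^\top x_j}&=1+\gamma\rho_2\ \ge\ e^{-|u|}.
\end{aligned} \tag{3}
$$

The remainders $\rho_1,\rho_2$ and their derivatives in $(a,W)$ are bounded by $Ce^{|u|}$, where $C$ may depend on the keys. With the parameters (1) and $u=U^\top x$,

$$
f_{\theta_\gamma(c,U)}(x)=\frac{q_c(u)+\gamma^{1/2}\rho_1}{1+\gamma\rho_2}.
$$

The derivative of $(a,W)$ in $c$ is bounded, and $e^{C|u|}\in L^2$ for every $C$. The claims follow. ■

**Proof of Lemma 2** Call a configuration of keys *exceptional* if $p(W^\top x_j)=0$ for all $j$, for some $W$ of rank $r$ and some nonzero $p$ of degree at most $k$. Normalize $p$. For given $(W,p)$, each key is confined to a set of dimension at most $d-1$. The exceptional configurations therefore form a semialgebraic set of dimension at most

$$
rd+(N-1)+n(d-1)<nd,
$$

whose closure is a null set.

Work outside this closure, and let $(a,W)$ have independent columns. Choose $v$ with $a^\top v=1$ and $W^\top v=0$. Moving $x_j$ along $v$ moves $\Phi$ in the direction $((W^\top x_j)^\alpha/\alpha!)_\alpha$. These $n$ directions span $\mathbb R^N$, because the configuration is not exceptional. Parametric transversality completes the proof. ■

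**Proof of Lemma 3** We begin with two compactness observations.

First, let $S_\ell$ be nonzero sums of at most $n$ exponentials $e^{\omega^\top x}$ with uniformly bounded frequencies. In each coordinate, $S_\ell$ satisfies a monic differential equation of order $n$ with bounded constant coefficients. Set

$$
\rho_\ell=\max\{|\partial^\beta S_\ell(0)|:\ \beta_i<n\text{ for all }i\}.
$$

The resulting recurrences give $|\partial^\beta S_\ell(0)|\le C^{|\beta|}\rho_\ell$ for every $\beta$. Hence $\rho_\ell>0$, and a subsequence of $S_\ell/\rho_\ell$ converges locally uniformly on $\mathbb C^d$ to an entire function that is not identically zero.

Second, a sequence of affine functions whose slopes tend to infinity has a subsequence that tends to $+\infty$ or $-\infty$ at every point outside some hyperplane. To see this, divide by the norm of the coefficient vector and extract a nonzero limit.

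Now pass to a subsequence along which $f_{\theta_\ell}\to q$ almost everywhere, and each $B_\ell(x_i-x_j)$ either converges or tends to infinity in norm. Convergence defines an equivalence relation on $[n]$, whose classes we call clusters. For each cluster $J$, with chosen element $j_0$, let $\omega_{J,\ell}=B_\ell x_{j_0}$. Then

$$
f_{\theta_\ell}(x)=\frac{\sum_Je^{\omega_{J,\ell}^\top x}S_{J,\ell}(x)}{\sum_Je^{\omega_{J,\ell}^\top x}D_{J,\ell}(x)}.
$$

Along a further subsequence, each $S_{J,\ell}$ either vanishes identically, in which case we drop it from the numerator, or satisfies $S_{J,\ell}/\rho_{J,\ell}\to S_J\not\equiv0$. Apply the second observation to the finitely many sequences

$$
(\omega_{J,\ell}-\omega_{J',\ell})^\top x+b_\ell,\qquad J\ne J',\qquad b_\ell\in\{0,\ \log\rho_{J,\ell},\ \log(\rho_{J,\ell}/\rho_{J',\ell})\}.
$$

For almost every $x$, a single cluster $J=J(x)$ asymptotically carries the denominator, and a single cluster $J'$ carries the numerator. Thus

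$$
f_{\theta_\ell}(x)=(1+o(1))\,\rho_{J',\ell}\,e^{(\omega_{J',\ell}-\omega_{J,\ell})^\top x}\,\frac{S_{J'}(x)}{D_J(x)}.
$$

If $J'\ne J$, the modulus of this expression tends to $0$ or $\infty$. But its limit is $q(x)$, which is nonzero almost everywhere. So $J'=J$, the sequence $\rho_{J,\ell}$ has a limit $\rho_J\in(0,\infty)$, and $\rho_JS_J(x)=q(x)D_J(x)$.

Whenever $\{x:J(x)=J\}$ has positive measure, this identity extends to $\mathbb C^d$ by analyticity, and $J$ is dominant. If there is only one cluster, we obtain the first alternative. Otherwise $J(x)\ne J(-x)$ almost everywhere, so two clusters are dominant. In that case $\|B_\ell\|\to\infty$, and any limit point of $B_\ell/\|B_\ell\|$ annihilates all differences within clusters. A nonzero row of this matrix is the required vector. ■

## Appendix B. Null frames of Gaussian keys

### B.1. Proof of part 2 of Theorem 5

**Step 1: the Gaussian limit.** Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^r$. Let $\mathcal V$ be the space of mean-zero polynomials on $\mathbb R^d$ of degree at most $k+1$. By the central limit theorem, the linear functional $\mathbb G_n(p)=n^{-1/2}\sum_jp(x_j)$ converges in law to the standard Gaussian functional $\mathbb G$ on $\mathcal V$.

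Let $\mathcal M$ be a compact manifold of orthonormal frames $F=(a,W)$, to be chosen below, and define

$$
Z(F)=\Big(\mathbb G\big[(a^\top x)\,h_\alpha(W^\top x)\big]\Big)_{|\alpha|\le k}.
$$

The bracketed polynomials are orthonormal. Hence $Z(F)\sim\mathcal N(0,I_N)$, and by parametric transversality all zeros of $Z$ on $\mathcal M$ are almost surely regular.

Having a regular zero is an open condition on the functional. Moreover, replacing $\mathbb G$ by $\mathbb G_n$ turns $Z$ into an invertible linear image of $\Phi$. The portmanteau theorem gives

$$
\liminf_{n\to\infty}\Pr(\text{a regular null frame exists})\ge\Pr(Z\text{ has a zero}).
$$

**Step 2: the second moment.** Let $F,F'$ be independent and uniform on $\mathcal M$, and put

$$
R=\mathbb E_{\mathbb G}[Z(F)Z(F')^\top],\qquad \Delta=-\log\det(I-RR^\top),\qquad \mathcal I=\mathbb E_{F,F'}e^{\Delta/2}.
$$

For $Y_\eta=\mathbb E_F\,e^{-|Z(F)|^2/(2\eta)}$, Gaussian integration yields

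$$
\mathbb EY_\eta=\Big(\frac\eta{1+\eta}\Big)^{N/2},\qquad
\frac{\mathbb EY_\eta^2}{(\mathbb EY_\eta)^2}=\mathbb E\det\Big(I-\frac{RR^\top}{(1+\eta)^2}\Big)^{-1/2}\le\mathcal I .
$$

If $Z$ has no zero, compactness implies $Y_\eta/\mathbb EY_\eta\to0$ as $\eta\to0$. When $\mathcal I<\infty$ these ratios are uniformly integrable, so Cauchy–Schwarz gives

$$
\Pr(Z\text{ has a zero})\ge1/\mathcal I .
$$

It remains to choose $\mathcal M$ so that $\mathcal I\to1$ along any admissible sequence $(d,r,k)$ with $d\to\infty$. Passing to subsequences, we may assume that either $r\to\infty$ or $r$ is constant. Set $\kappa=\varepsilon/4$.

We compute $R$ by Mehler's formula (Janson, 1997, Chapter 4). Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$. Identify the orthonormal Hermite polynomials on $\mathbb R^{r+1}$ with the orthonormal monomials $e^\beta/\sqrt{\beta!}$ of the symmetric algebra. Let $\Gamma(O)$ act as $O^{\otimes j}$ in degree $j$. Let $\Pi$ be the orthogonal projection onto

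$$
\mathcal H=\operatorname{span}\{e_0e_1^{\alpha_1}\cdots e_r^{\alpha_r}:|\alpha|\le k\}.
$$

Mehler's formula says that $R=\Pi\,\Gamma(F^\top F')\,\Pi$ as an operator on $\mathcal H$.

**Step 3: the case $r\to\infty$.** Since $k\ge3$, we have $\binom{r+3}3\le(r+1)d$, and so $r^2\le6d$. Split $\mathbb R^d=\mathbb R^{d_0}\oplus\mathbb R^{d_1}$ with $d_0=\lfloor\kappa d\rfloor$. Let $\mathcal M$ consist of the frames with $a$ in the first summand and $W$ in the second.

Put $t_0=(a^\top a')^2$. Let $t=(t_1,\dots,t_r)$ be the squared singular values of $W^\top W'$, and let $\Lambda=-\sum_{i\ge1}\log(1-t_i)$. The variables $t_0$ and $\Lambda$ are independent. The eigenvalues of $RR^\top$ are $t_0t^\alpha$, so

$$
\Delta=-\log(1-t_0)+\Delta',\qquad \Delta'=-\sum_{0<|\alpha|\le k}\log(1-t_0t^\alpha).
$$

We bound $\Delta'$ in two ways. Since $t_0t^\alpha\le t_i$ whenever $\alpha_i>0$, symmetry in $i$ gives

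$$
\Delta'\le-\sum_{0<|\alpha|\le k}\sum_i\frac{\alpha_i}{|\alpha|}\log(1-t_i)\le\frac Nr\Lambda .
$$

Also, $-\log(1-y)\le y/(1-y)$ and $\sum_\alpha t^\alpha\le e^\Lambda$ give $\Delta'\le t_0e^{2\Lambda}$.

Put $b=(d_1-2r-1)/2$. Eventually $N/(2r)\le(1-2\kappa)b$, because $1-\varepsilon<(1-2\kappa)(1-\kappa)$. We use the second bound when $\Lambda\le L$, and the first bound with Lemma 9 when $\Lambda>L$:

$$
\mathcal I\le\mathbb E\big[(1-t_0)^{-1/2}e^{t_0e^{2L}/2}\big]+\mathbb E\big[(1-t_0)^{-1/2}\big]\,\kappa^{-3d}e^{-\kappa bL}.
$$

We have $t_0\to0$ in probability and $\mathbb E(1-t_0)^{-1}=(d_0-2)/(d_0-3)$. Hence the first term tends to $1$ for each fixed $L$. The second tends to $0$ if $L=L(\varepsilon)$ is large enough.

**Step 4: the case of constant $r$.** The splitting in Step 3 would now lose a constant factor, so we let $\mathcal M$ consist of all orthonormal frames. Put

$$
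s=r+1,\qquad O=F^\top F',\qquad \Lambda=-\log\det(I-OO^\top),\qquad \rho=\|O\|_{\rm op}^2.
$$

Since $RR^\top\preceq\Pi\,\Gamma(OO^\top)\,\Pi$, Lemma 10 gives

$$
\Delta\le N\log2+(N/s+1)\Lambda .
$$

On the other hand, $R$ is block diagonal by degree, and its block with $|\alpha|=j$ has squared norm at most $\rho^{j+1}$. Therefore

$$
\Delta\le\sum_\alpha\frac{\rho^{|\alpha|+1}}{1-\rho}\le\frac{\rho}{(1-\rho)^s}\le\rho e^{s\Lambda}.
$$

Put $b=(d-2s-1)/2$. Eventually $(N/s+1)/2\le(1-2\kappa)b$. Splitting at $\Lambda=L$ and using Lemma 9, we obtain

$$
\mathcal I\le\mathbb E\,e^{\rho e^{sL}/2}+2^{sd/2}\kappa^{-s^2/2}e^{-\kappa bL}.
$$

The first term tends to $1$, because $\rho\le1$ and $\mathbb E\rho\le s^2/d$. The second tends to $0$ if $L=L(\varepsilon,s)$ is large enough. ■

### B.2. Lemmas used in the second moment bound

**Lemma 9** *Let $O=F^\top F'$ for independent uniform orthonormal $s$-frames in $\mathbb R^D$, with $b=(D-2s-1)/2>0$. Let $\Lambda=-\log\det(I-OO^\top)$. If $0<\kappa<\frac12$ and $\nu\le(1-2\kappa)b$, then*

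$$
\mathbb E[e^{\nu\Lambda};\ \Lambda>L]\le\kappa^{-s^2/2}e^{-\kappa bL}.
$$

**Proof** The density of $O$ on $\{\|O\|_{\rm op}<1\}$ is proportional to $\det(I-OO^\top)^b$ (Eaton, 1989, Chapter 7). Let $\mathcal Z(b)$ be the integral of this function. Restrict the integral to $\|O\|_{\rm op}<\sqrt\kappa$, rescale, and use $1-\kappa t\ge(1-t)^\kappa$ on $[0,1]$. This gives $\mathcal Z(b)\ge\kappa^{s^2/2}\mathcal Z(\kappa b)$, and hence

$$
\mathbb Ee^{(1-\kappa)b\Lambda}=\mathcal Z(\kappa b)/\mathcal Z(b)\le\kappa^{-s^2/2}.
$$

On $\{\Lambda>L\}$ we have $e^{\nu\Lambda}\le e^{-\kappa bL}e^{(1-\kappa)b\Lambda}$, which proves the claim. ■

**Lemma 10** *Let $s=r+1$, let $0\prec T\preceq I_s$, and let $X=I-\Pi\,\Gamma(I-T)\,\Pi$ on $\mathcal H$. Then*

$$
\det X\ge2^{-N}(\det T)^{N/s+1}.
$$

**Proof** We prove two bounds and interpolate. The map $\Gamma$ is monotone on positive semidefinite matrices. Orthogonal changes of $e_1,\dots,e_r$ preserve $\mathcal H$, so we may choose this basis separately for each bound.

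*First bound.* Let $v=Te_0/\sqrt{T_{00}}$. Cauchy–Schwarz gives $vv^\top\preceq T$, and in particular $|v|\le1$. Choose the basis so that $\hat v=v/|v|=\cos\varphi\,e_0+\sin\varphi\,e_1$. Then $|v|^2\cos^2\varphi=T_{00}$.

Let $Q=\Gamma(I-\hat v\hat v^\top)$, which is an orthogonal projection. Evaluating on monomials in an orthonormal basis containing $\hat v$ shows that

$$
I-\Gamma(I-T)\succeq I-\Gamma(I-vv^\top)\succeq|v|^2(I-Q).
$$

With $e'=-\sin\varphi\,e_0+\cos\varphi\,e_1$, the operator $Q$ substitutes $-\sin\varphi\,e'$ for $e_0$ and $\cos\varphi\,e'$ for $e_1$. It therefore sends the orthonormal monomials of $\mathcal H$ to mutually orthogonal vectors, with squared norms

$$
(\alpha_1+1)\sin^2\varphi\,\cos^{2\alpha_1}\varphi .
$$

This equals $\sin^2\varphi$ if $\alpha_1=0$. Otherwise it is at most $(\alpha_1/(\alpha_1+1))^{\alpha_1}\le\frac12$. In both cases it is at most $1-\frac12\cos^2\varphi$. Hence $X\succeq\frac12T_{00}I$, and

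$$
\det X\ge2^{-N}T_{00}^N. \tag{4}
$$

*Second bound.* Choose the basis so that the lower $r\times r$ block of $T$ is $\operatorname{diag}(\tau_1,\dots,\tau_r)$. In degree $j$, the operator $I-(I-T)^{\otimes j}$ dominates each of the $j$ operators that apply $T$ in a single tensor slot. It therefore dominates their average.

The entries $T_{0i}$ with $i\ge1$ change the number of factors $e_0$, so they disappear on compression to $\mathcal H$. Thus

$$
X\succeq\operatorname{diag}\left(\frac{T_{00}+\sum_i\alpha_i\tau_i}{|\alpha|+1}\right)_{|\alpha|\le k}.
$$

For $\alpha\ne0$, the AM–GM inequality bounds the entry below by $\frac12\prod_i\tau_i^{\alpha_i/|\alpha|}$. Since $\sum_{\alpha\ne0}\alpha_i/|\alpha|=(N-1)/r$ and $\tau_i\le1$,

$$
\det X\ge2^{-N}T_{00}\Big(\prod_i\tau_i\Big)^{N/r}. \tag{5}
$$

Take the geometric mean of (4) and (5) with weights $1/s$ and $r/s$. Since $T_{00},\tau_i\le1$, this gives $\det X\ge2^{-N}(T_{00}\prod_i\tau_i)^{N/s+1}$. Hadamard's inequality $\det T\le T_{00}\prod_i\tau_i$ finishes the proof. ■

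## Appendix C. Optimization

### C.1. Proof of Theorem 6

**Proof** On the fixed space of polynomials of degree at most $k$ on $\mathbb R^d$, the empirical norm is within a factor of two of the $L^2$ norm with probability tending to one. The usual least-squares calculation then gives $\|\tilde f-f^\star\|=O_P(n^{-1/2})$. The same rate holds for gradients, by equivalence of norms.

The choice of $\hat U$ and the identity $(I-UU^\top)\nabla f^\star=0$ imply

$$
\|(I-\hat U\hat U^\top)\nabla\tilde f\|\le\|(I-UU^\top)\nabla\tilde f\|=O_P(n^{-1/2}).
$$

By the Gaussian Poincaré inequality, $\tilde f$ is within $O_P(n^{-1/2})$ of $\mathbb E_x[\tilde f\mid\hat U^\top x]\in\mathcal P_k(\hat U)$. The least-squares fit $\hat f=q_{\hat c}(\hat U^\top x)$ in $\mathcal P_k(\hat U)$ is the empirical projection of $\tilde f$ onto that space. Hence $\|\hat f-f^\star\|=O_P(n^{-1/2})$.

Write $|c|_{\hat P}^2=c^\top\hat Pc$, which is the squared empirical norm of $q_c(\hat U^\top x)$. In particular $|\hat c|_{\hat P}=O_P(1)$. Now fix the data. By Lemma 1, for sufficiently small $\gamma$,

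$$
\big|\hat P^{-1}\nabla_c\hat L(\theta_\gamma(c,\hat U))-(c-\hat c)\big|_{\hat P}\le\frac1n,\qquad
\big\|f_{\theta_\gamma(c,\hat U)}-q_c(\hat U^\top x)\big\|\le\frac1n
$$

throughout the ball $|c-\hat c|_{\hat P}\le|\hat c|_{\hat P}+1$. By induction, the iterates stay in this ball and satisfy

$$
|c_t-\hat c|_{\hat P}\le\tfrac12|c_{t-1}-\hat c|_{\hat P}+\tfrac1{2n}.
$$

So $|c_m-\hat c|_{\hat P}\le2^{-m}|\hat c|_{\hat P}+1/n$. The comparison of norms and the triangle inequality give the claim. ■

### C.2. Proof of Theorem 7

**Proof** Rotate coordinates so that $x=(u,v)$ with $u=U^\top x$, and write the keys as $(u^j,v^j)$. Put $\lambda=u/4$ and $D_n(\lambda)=n^{-1}\sum_je^{\lambda^\top u^j}$. The Hermite generating function shows that $f_\theta(x)=c^\top\psi_n(u)$, where $c=(a_u,\ a_v/\sqrt n)$ and

$$
\psi_n(u)=\left(\frac{\nabla D_n(\lambda)}{D_n(\lambda)},\ \ \frac{e^{|\lambda|^2/2}}{D_n(\lambda)}\sum_\alpha\xi^{(n)}_\alpha\frac{\lambda^\alpha}{\sqrt{\alpha!}}\right),\qquad
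\xi^{(n)}_\alpha=\frac1{\sqrt n}\sum_jv^jh_\alpha(u^j).
$$

*Convergence of the features.* We have $\mathbb E|\xi_\alpha^{(n)}|^2=d-r$, so the tails of the series are small in expectation on compact sets, uniformly in $n$. Any finite collection of the $\xi^{(n)}_\alpha$ converges in law to independent standard Gaussian vectors. By the uniform law of large numbers, $D_n(\lambda)\to e^{|\lambda|^2/2}$ locally uniformly, together with its gradient. Thus $\psi_n$ converges in law, in the locally uniform topology, to

$$
\psi=(u/4,\ G_1,\dots,G_{d-r}).
$$

We also need an envelope. Jensen's, Young's and the Cauchy–Schwarz inequalities give, respectively,

$$
\frac1{D_n(\lambda)}\le e^{|\lambda|^2/2+|\bar u|^2/2},\qquad
|\nabla D_n(\lambda)|\le\frac{e^{|\lambda|^2}}n\sum_j|u^j|e^{|u^j|^2/4},
$$

$$
\Big|\sum_\alpha\xi_\alpha^{(n)}\frac{\lambda^\alpha}{\sqrt{\alpha!}}\Big|\le e^{|\lambda|^2}\Big(\sum_\alpha2^{-|\alpha|}|\xi^{(n)}_\alpha|^2\Big)^{1/2},
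$$

where $\bar u$ is the mean of the $u^j$. Hence $|\psi_n(u)|\le C_ne^{|u|^2/8}$ with $C_n=O_P(1)$, and $e^{|u|^2/8}\in L^2$.

With probability arbitrarily close to one, $\psi_n$ therefore lies in a fixed compact class of continuous functions with a square-integrable envelope. The law of large numbers is uniform over such a class, so it applies even though $\psi_n$ depends on the sample. It follows that

$$
H_n=\frac1n\sum_i\psi_n(u^i)\psi_n(u^i)^\top,\qquad b_n=\frac1n\sum_iy_i\psi_n(u^i)
$$

differ by $o_P(1)$ from $\mathbb E_u[\psi_n\psi_n^\top]$ and $\mathbb E_u[g\psi_n]$. They converge jointly in law to $H=\mathbb E_u[\psi\psi^\top]$ and $b=\mathbb E_u[g\psi]$.

Moreover, $H\succ0$ almost surely. Indeed, the coefficients of any $d-r$ fixed nonlinear monomials in $G_1,\dots,G_{d-r}$ form an almost surely invertible Gaussian matrix.

*The two time scales.* In the coordinates $c$, gradient descent reads

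$$
c_{t+1}=c_t-\eta M_n(H_nc_t-b_n),\qquad M_n=\operatorname{diag}(I_r,\ n^{-1}I_{d-r}).
$$

The largest eigenvalue of $M_n^{1/2}H_nM_n^{1/2}$ tends to $1/16$, and the smallest is at least $\lambda_{\min}(H_n)/n$. So with probability tending to one, for all $t$,

$$
|c_t-H_n^{-1}b_n|_{H_n}\le\big(1-\eta\lambda_{\min}(H_n)/n\big)^t\,|H_n^{-1}b_n|_{H_n}. \tag{6}
$$

If $m/n\to\infty$, then $c_m-H_n^{-1}b_n\to0$ in probability. The excess risk converges in law to $\frac12(\|g\|^2-b^\top H^{-1}b)=\mathcal E_d$.

Suppose instead that $m\to\infty$ and $m/n\to0$. By (6), $\sup_t|c_t|=O_P(1)$. The second block of $c_t$ is then $O_P(m/n)$, uniformly over $t\le m$. The first block obeys a contraction with factor $1-\eta/16+o_P(1)$, perturbed uniformly by $o_P(1)$, and converges to $4\,\mathbb E[g(u)u]$. The predictor therefore converges to the linear projection of $g$, and the excess risk converges to $\mathcal E_{\rm lin}$.

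*The limiting risk.* Polynomials are dense in $L^2$. Hence for every nonzero $h\in L^2$, the Gaussian variable $\langle h,G_1\rangle$ has variance

$$
\sum_\alpha\frac{\langle h,(u/4)^\alpha\rangle^2}{\alpha!}>0 .
$$

Taking $h$ to be $g$ minus its linear projection gives $\mathcal E_d<\mathcal E_{\rm lin}$ almost surely whenever $h\ne0$. The same positivity shows that the Gaussian law of $G_1$ has full support in $L^2$. The i.i.d. sequence $(G_i)$ is therefore almost surely dense, and $\mathcal E_d\to0$. ■
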